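# A Sharp Signaling Threshold for Cross-Layer Resource Allocation With Sparse Queue-State Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stochastic dual schemes that price resources with window-averaged queue lengths lose $O(1/Q)$ in sum utility when the backlog is of order $Q$. This paper studies how small the loss can be when the flow controllers receive little queue-state information (QSI). The setting is a cellular system with i.i.d. fading of unknown distribution, bounded rates, strictly feasible constraints, no scheduling ties, and sources that can outpace their links. A scheme is developed that meets all constraints, keeps every queue below $Q$, and loses only $e^{-\Omega(Q)}$. It needs $\nu_m/Q^2$ one-bit reports per slot for user $m$, where $\nu_m$ is any constant above $4\sigma_m^2$ and $\sigma_m^2$ is an explicit variance. If the arrivals are nondegenerate and the dual problem is smooth at its optimum, this threshold is exact: below it, every scheme whose sources hear only their own reports loses $\Omega(1/Q^2)$. Under the same conditions, the least mean backlog for a small loss $\epsilon$ is $\Theta(\log(1/\epsilon)+R^{-1/2})$ with $R\in[\epsilon,1]$ reports per slot. It is $\Theta(\log(1/\epsilon)+\sqrt{L\log(1/\epsilon)})$ with one report every $L\le\epsilon^{-1/2}$ slots.

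**Index Terms**—Congestion control, cross-layer design, event-triggered signaling, limited feedback, utility–delay tradeoff.

## I. INTRODUCTION

Cross-layer schemes adapt flows, powers, and channel access to the channel-state information (CSI) and to the QSI. The QSI is often produced away from the place where flow rates are decided, so it has to be signaled. With this cost in mind, Marques, Lopez-Ramos, Giannakis, Ramos, and Caamaño [1] analyzed dual iterations driven by averages over $L$ slots. Their main result [1, Prop. 1] guarantees feasibility and a utility loss proportional to the step size $\mu$, with a constant that grows with $L$. The mean queue lengths are of order $1/\mu$ [1, Prop. 3]. They also suggest sending the QSI only once every $L$ slots.

Related work falls into two groups. The first improves the utility–delay tradeoff when queue lengths are observed in every slot. Without flow control, a loss $\epsilon$ requires a backlog of order $\epsilon^{-1/2}$ in strictly convex problems [2], and this order is attained up to logarithms in [3]–[5]. With flow control, Neely [6] obtained the optimal order $\log(1/\epsilon)$. Qu and Varma [7] recently gave matching bounds for both regimes in a single queue.

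The second group economizes on signaling. The spacing of flow-control updates is studied in [8]. In a single queue, a two-threshold policy attains the best congestion exponent with an arbitrarily small control rate [9]. For load balancing, Mendelson and Kuang [10] let the dispatcher emulate each queue and let the server report when the emulation errs by $\Delta$. This takes $O(\Delta^{-2})$ messages per unit time. Threshold sampling of a Wiener process is treated in [11] and, with one-bit messages, in [12].

This paper considers utility, backlog, and signaling jointly in the model of [1]. Its contributions are the following.

1. Under (A1)–(A3) of Section III, the loss $O(1/Q)$ of [1] is reduced to $e^{-\Omega(Q)}$, and $Q$ becomes a hard bound on each queue. The scheme sends $O(Q^{-2})$ one-bit reports per slot. Their entropy rate, timing included, is also $O(Q^{-2})$.
2. Under (A1)–(A5), and for sources that hear only their own reports, the report rate at which the loss switches from $\Omega(Q^{-2})$ to exponentially small is exactly $4\sigma_m^2/Q^2$ to leading order.
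3. Under (A1)–(A5), the optimal mean backlog is found up to constants for report rates $R\in[\epsilon,1]$ and for fixed windows $L\le\epsilon^{-1/2}$. In particular, an exponentially small loss requires $\Omega(1/Q)$ reports per slot if windows are fixed.

Contribution 1 thus retains the best known order for the tradeoff, that of [6], with a vanishing amount of QSI. Several ingredients are borrowed. Steering a queue away from zero, and the logarithmic lower bound, follow [6]. Emulation with error-triggered reports is the idea of [10]–[12]. The curvature argument in the converse descends from [2], and the entropy bound uses classical dyadic chaining. The joint characterization, the converses for arbitrary signaling, and the exact threshold appear to be new.

Sections II and III give the model and the problem. Section IV presents the schemes, and Section V the converses. Sections VI and VII discuss the downlink and the overhead, and Section VIII concludes. Proofs are in the appendices.

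*Notation:* For a sequence $y[n]$, $n\ge0$, let $\bar y[N]:=N^{-1}\sum_{n<N}y[n]$, with $\bar y[0]:=0$. Let $\operatorname{av}y:=\limsup_N\bar y[N]$ and $\langle y\rangle:=\limsup_N\mathbb E\bar y[N]$. The projection onto $[a,b]$ is $[\cdot]_a^b$, and w.p.1 means with probability one. Constants $c,C>0$ may change from line to line. Unless stated otherwise, they depend only on the system.

## II. MODELING PRELIMINARIES

An access point (AP) serves $M$ users over $K$ orthogonal channels. The gain vectors $\mathbf h[n]$ are i.i.d. across slots. In each slot, the scheduler chooses fractions $w_m^k\ge0$ with $\sum_m w_m^k\le1$, and powers $p_m^k\in[0,\check p^k]$. The rate and power of user $m$ are

$$r_m=\sum_k w_m^kC_m^k(\mathbf h,p_m^k),\qquad p_m=\sum_k w_m^kp_m^k. \tag{1}$$

Each $C_m^k(\mathbf h,\cdot)$ is continuous, increasing, strictly concave, and zero at zero power.

As in [1], flow control sets the mean of a random arrival. The *source* of user $m$ chooses $x_m[n]\in[0,A]$. The arrival $a_m[n]\in[0,B]$ then has mean $x_m[n]$ and a law that depends only on $m$ and $x_m[n]$. It is realized as a function of $x_m[n]$ and of a uniform variable drawn independently for each user and slot. Packets are never dropped, and

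$$q_m[n+1]=\big[q_m[n]+a_m[n]-r_m[n]\big]_0^\infty,\qquad q_m[0]=0. \tag{2}$$

The departures are $d_m[n]:=\min\{r_m[n],q_m[n]+a_m[n]\}$. The unused rate is $z_m[n]:=r_m[n]-d_m[n]$.

Let $\mathcal F_n$ be generated by an independent random seed and by the gains and uniform variables of the slots before $n$. At the start of slot $n$, the buffer of user $m$ issues an $\mathcal F_n$-measurable *report* $s_m[n]$, where $s_m[n]=0$ means silence. Reports arrive without error or delay. A *scheme* consists of the reporting rules, the scheduler, and the sources. The scheduler may use everything that has happened up to and including slot $n$. Source $m$ chooses $x_m[n]$ from $s_m[0],\dots,s_m[n]$ and the seed.

Signaling is measured in two ways. The *report rate* of user $m$ is $R_m:=\langle\mathbb 1_{\{s_m\ne0\}}\rangle$. The *entropy rate* is $R^H:=\limsup_N N^{-1}H(\mathbf s[0],\dots,\mathbf s[N-1])$, in bits, with all users taken together. The second measure also charges for information carried by timing.

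## III. PROBLEM FORMULATION AND DESIGN APPROACH

Let each $U_m$ be continuous, concave, and strictly increasing on $[0,\infty)$, and let $\check a_m\ge0$. The benchmark is that of [1], with the maximum taken over rates $\alpha_m$ and allocations that depend on $\mathbf h$:

$$\mathbf P^*:=\max\sum_mU_m(\alpha_m)\quad\text{s.t.}\quad\check a_m\le\alpha_m\le\mathbb E r_m,\quad\mathbb E p_m\le\check p_m\quad\forall m. \tag{3}$$

For multipliers $\boldsymbol\lambda=(\boldsymbol\rho,\boldsymbol\pi)\ge\mathbf0$, let $f(m,k,\mathbf h,\boldsymbol\lambda):=\max_{0\le p\le\check p^k}\{\rho_mC_m^k(\mathbf h,p)-\pi_mp\}$. Define

$$\phi(\mathbf h,\boldsymbol\lambda):=\max\{\boldsymbol\rho^T\mathbf r-\boldsymbol\pi^T\mathbf p\}=\sum_k\max_m f(m,k,\mathbf h,\boldsymbol\lambda), \tag{4}$$

and $\Phi(\boldsymbol\lambda):=\mathbb E\phi(\mathbf h,\boldsymbol\lambda)$. The maximum in (4) is attained by the winner-takes-all allocation of [1], denoted by $\mathbf r(\mathbf h,\boldsymbol\lambda)$ and $\mathbf p(\mathbf h,\boldsymbol\lambda)$.

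The schemes below require three conditions.

- **(A1)** Always $r_m\le B$, and $A\le B$. For a known $\gamma>0$, $\mathbb E\sum_kC_m^k(\mathbf h,\check p^k)\le A-\gamma$ for all $m$.
- **(A2)** For some $\delta_0>0$, some allocation has $\mathbb Er_m\ge\check a_m+2\delta_0$ and $\mathbb Ep_m<\check p_m$ for all $m$.
- **(A3)** If $\boldsymbol\rho>\mathbf0$, two users have the same positive value of $f$ on a channel with probability zero.

Boundedness, strict feasibility, and absence of ties are also used in [1]. The margin $\gamma$ says that a source can outpace its link. In [1], the mean rate that can be requested is not capped.

The design reserves a small extra rate $\delta$ for each user. The dual function of the resulting problem is

$$D_\delta(\boldsymbol\lambda):=\sum_m\max_{\check a_m\le\alpha\le A}\{U_m(\alpha)-\rho_m(\alpha+\delta)\}+\Phi(\boldsymbol\lambda)+\boldsymbol\pi^T\check{\mathbf p}. \tag{5}$$

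Fix a minimizer $\boldsymbol\lambda^*$ of $D_0$. By Lemma 1 in Appendix A, it exists and has $\boldsymbol\rho^*>\mathbf0$. Put $r_m^*(\mathbf h):=r_m(\mathbf h,\boldsymbol\lambda^*)$ and $a_m^*:=\mathbb Er_m^*$. Define

$$\kappa_m:=\operatorname{Var}(a_m\mid x_m=A)/A,\qquad\sigma_m^2:=\kappa_ma_m^*+\operatorname{Var}r_m^*(\mathbf h). \tag{6}$$

The converses require two more conditions. Let $\mathbf e_m$ be the unit vector along $\rho_m$, and set

$$\psi_m(\mathbf h,u):=\phi(\mathbf h,\boldsymbol\lambda^*+u\mathbf e_m)+\phi(\mathbf h,\boldsymbol\lambda^*-u\mathbf e_m)-2\phi(\mathbf h,\boldsymbol\lambda^*)\ge0.$$

- **(A4)** For all $m$ and $x\in[0,A]$, $\kappa_m>0$, $\operatorname{Var}(a_m\mid x)\ge\kappa_mx$, and $\Pr(a_m=0\mid x)\ge p_0>0$.
- **(A5)** For some $\beta>0$ and $0<u_0\le\min_m\rho_m^*$, $\mathbb E\psi_m(\mathbf h,u)\le\beta u^2$ for all $m$ and $0<u\le u_0$.

Binomial arrivals with more than $A$ trials satisfy (A4). Appendix A verifies (A3) and (A5) for Shannon rates when the gains are independent across users and have bounded densities with bounded supports.

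A scheme *attains* $(\epsilon,Q)$ if, for all $m$,

$$\begin{gathered}\liminf_N\mathbb E\bar a_m[N]\ge\check a_m,\qquad\langle p_m\rangle\le\check p_m,\qquad\Big\langle\sum_mq_m\Big\rangle\le Q,\\ \liminf_N\sum_mU_m(\mathbb E\bar a_m[N])\ge\mathbf P^*-\epsilon.\end{gathered} \tag{7}$$

The number $\epsilon>0$ is called its loss. By Little's law, a bound on the backlog also bounds the mean delay of each flow with positive throughput.

## IV. CROSS-LAYER ALLOCATION WITH SPARSE QSI

In [1], one step size controls both the accuracy of the multipliers and the size of the queues. Here the scheduler learns the multipliers from the CSI alone, and the sources regulate the queues.

### A. Estimating the Multipliers

Let $\alpha_m(\rho_m)$ attain the $m$th maximum in (5). In slot $n$, the scheduler uses the winner-takes-all allocation for $(\mathbf h[n],\boldsymbol\lambda[n])$. Starting from any $\boldsymbol\lambda[0]\ge\mathbf0$, with $\mu_n:=1/(n+1)$, it updates

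$$\begin{aligned}\rho_m[n+1]&=\big[\rho_m[n]+\mu_n\big(\alpha_m(\rho_m[n])+\delta-r_m[n]\big)\big]_0^\infty,\\ \pi_m[n+1]&=\big[\pi_m[n]+\mu_n\big(p_m[n]-\check p_m\big)\big]_0^\infty.\end{aligned} \tag{8}$$

This is a standard iteration with diminishing step size; see, for example, [13].

### B. Controlling the Flows

The user index is dropped when no confusion can arise. The source keeps an estimate $\hat q[n]$ of its queue, with $\hat q[0]=0$, and an estimate $\hat r[n]\in[0,A]$ of its service rate. It sets its rate and predicts the next queue length by

$$x[n]=A\,\mathbb 1_{\{\hat q[n]\le\theta\}},\qquad\tilde q[n+1]=\hat q[n]+x[n]-\hat r[n]. \tag{9}$$

The threshold allows for an estimation error $\bar\Delta$ and a safety level $\Lambda$. With $\eta:=1-e^{-\gamma^2/(2B^2)}$,

$$\theta:=\bar\Delta+\Lambda,\qquad\Lambda:=B+\frac{B^2}{\gamma}\log\frac{2B}{\eta\delta}. \tag{10}$$

The two schemes below differ in how the prediction is corrected.

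### C. Triggered Reports

Fix $\iota\in(0,1/2]$ and $\Delta>0$, and put $\bar\Delta:=(1+\iota)\Delta$. Let $T_0$ be the largest power of two not exceeding $\Delta^2$. The *level* $j(n)$ of slot $n$ is the least integer $j\ge0$ such that $2^{-j}T_0$ divides $n$. Level $j$ has tolerance

$$\tau_j:=\Delta\big(1+\iota(1-2^{-j/4})\big). \tag{11}$$

The source uses its own average rate as the service estimate, so $\hat r[n]:=\bar x[n]$. The buffer reproduces the computations of the source and evaluates $\tilde e[n]:=q[n]-\tilde q[n]$. For $n\ge1$, the report and the correction are

$$s[n]=\operatorname{sign}(\tilde e[n])\,\mathbb 1_{\{|\tilde e[n]|>\tau_{j(n)}\}},\qquad\hat q[n]=\tilde q[n]+\Delta s[n]. \tag{12}$$

Tolerances are tighter on coarser time grids. Most reports therefore fall on a coarse grid, and their timing carries only a bounded number of bits on average.

**Proposition 1:** Assume (A1)–(A3). Let $\Delta\ge\max\{1,4B\}$ and $0<\delta\le\min\{\delta_0,\Delta^{-4}\}$. Put $C_0:=\delta_0^{-1}\sum_m(U_m(A)-U_m(\check a_m))$. The scheme (8)–(12) has the following properties for every $m$.

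i) It is feasible w.p.1:

$$\liminf_N(\bar r_m[N]-\bar a_m[N])\ge0,\qquad\liminf_N\bar a_m[N]\ge\check a_m,\qquad\operatorname{av}p_m\le\check p_m.$$

ii) W.p.1, $\liminf_N\sum_mU_m(\bar a_m[N])\ge\mathbf P^*-C_0\delta$.

iii) For all $n$, $q_m[n]\le2(1+\iota)\Delta+\Lambda+B$.

iv) The signaling satisfies

$$R_m\le\frac{\sigma_m^2+o(1)}{\Delta^2},\qquad R^H\le\frac{C_\iota}{\Delta^2}. \tag{13}$$

Here $o(1)$ is bounded and vanishes as $\Delta\to\infty$, uniformly in $\delta$ and $\iota$. The constant $C_\iota$ depends only on $\iota$, $B$, and $M$.

Parts i) and ii) are the guarantees of [1, Prop. 1], with $\delta$ in place of $\mu$. The backlog now grows like $\log(1/\delta)$ instead of $1/\delta$. By Jensen's inequality and Fatou's lemma, the guarantees also hold in the mean sense of (7).

### D. Reports Over Fixed Windows

Suppose instead that the buffer reports only when $L$ divides $n$. It sends $q[n]$ and $\min\{A,\bar r[n]\}$, which become $\hat q[n]$ and $\hat r[n]$. In the other slots, $\hat q[n]=\tilde q[n]$ and $\hat r[n]=\hat r[n-1]$. In (10), take

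$$\bar\Delta:=B\sqrt{32L\log\frac{4BL}{\eta\delta}}. \tag{14}$$

**Proposition 2:** Assume (A1)–(A3). For every $L\ge1$ and $0<\delta\le\delta_0$, this scheme satisfies i) and ii) of Proposition 1. Its queues are bounded, and $\operatorname{av}q_m\le2\bar\Delta+\Lambda+4B$ w.p.1.

Both propositions are proved in Appendix B.

## V. LIMITS ON BACKLOG AND SIGNALING

The next result applies to all schemes, including those that know the channel distribution, send reports of any size, and adapt the scheduler to the exact queue lengths. It is proved in Appendix C.

**Proposition 3:** Assume (A1)–(A5). There are $c,C>0$ such that every scheme that attains $(\epsilon,Q)$ satisfies:

i) $\epsilon\ge ce^{-CQ}$;

ii) $\epsilon+\min\{\sum_mR_m,\,R^H\}\ge c/(1+Q)^2$;

iii) $\epsilon\ge(c/L)\,e^{-CQ^2/L}$, if reports are sent only in slots divisible by $L$.

The bounds remain valid if every source also observes the CSI and the reports of all users.

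**Corollary 1:** Assume (A1)–(A5), and let $\epsilon$ be sufficiently small. Given a budget $R\in[\epsilon,1]$ on either $\sum_mR_m$ or $R^H$, the infimum of the $Q$ for which $(\epsilon,Q)$ is attainable is

$$\Theta\big(\log(1/\epsilon)+R^{-1/2}\big). \tag{15}$$

Given fixed windows of length $L\le\epsilon^{-1/2}$, it is

$$\Theta\big(\log(1/\epsilon)+\sqrt{L\log(1/\epsilon)}\big). \tag{16}$$

The implied constants do not depend on $\epsilon$, $R$, or $L$.

*Proof:* For (15), apply Proposition 1 with $\iota=1/2$, $\Delta=C/\sqrt R$, and $\delta=\min\{\delta_0,\epsilon/C_0,\Delta^{-4}\}$. Parts i) and ii) of Proposition 3 give the lower bound, since $\epsilon+R\le2R$. For (16), apply Proposition 2 with $\delta=\epsilon/C_0$. Parts i) and iii) of Proposition 3 give the lower bound, since $\epsilon L\le\sqrt\epsilon$. ∎

Fixed windows are therefore suboptimal in order. If $\epsilon=e^{-\Omega(Q)}$, part ii) forces $L=O(Q^2)$, and part iii) then forces $L=O(Q)$. Triggered reports reach such a loss with a mean spacing of order $Q^2$.

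### A. The Signaling Threshold

When $Q$ is a hard bound on each queue, the necessary report rate can be identified with its constant. Sources here hear only their own reports, as in Section II.

**Proposition 4:** Assume (A1)–(A3).

i) Fix $\nu_m>4\sigma_m^2$ for all $m$. There is $c>0$ such that, for all large $Q$, the scheme (8)–(12) can be tuned to have $q_m[n]\le Q$ for all $m,n$, $R_m\le\nu_m/Q^2$ for all $m$, $R^H=O(Q^{-2})$, and loss at most $e^{-cQ}$.

ii) Assume also (A4) and (A5). Fix a user $m$ and $0\le\nu<4\sigma_m^2$. There is $c>0$ such that, for all large $Q$, every scheme that attains $(\epsilon,MQ)$, keeps all queues at most $Q$ w.p.1, and has $R_m\le\nu/Q^2$ satisfies $\epsilon\ge c/Q^2$.

The proof is in Appendix C. Under (A4) and (A5), the loss in i) cannot be smaller than $e^{-O(Q)}$, by Proposition 3.

## VI. DOWNLINK SETUP

In the downlink, the individual power constraints are replaced by $\mathbb E\sum_mp_m\le\check p$, also in (A2). The vector $\boldsymbol\pi$ becomes a scalar, updated in (8) with the total power. The proofs use power only through the terms $\boldsymbol\pi^T\mathbf p$ and $\boldsymbol\pi^T\check{\mathbf p}$ and the corresponding constraints, so all results carry over. The buffers are now at the AP, and the reports are congestion notifications sent to remote sources.

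## VII. SIGNALING AND COMPUTATIONAL OVERHEAD

The allocation (4) and the update (8) cost the same as in [1], and they use no QSI. The triggered scheme adds a few scalar operations per user and slot, and it requires a common slot counter. The cost of acquiring the CSI and announcing the allocation is unchanged and is not counted.

In the centralized uplink of [1, Sec. VII], the AP sets the flow rates and knows the CSI. Propositions 1–3 apply there, provided that everything the flow controller learns about arrivals and queues is counted as a report. If a source is located at its own buffer, its reports cost nothing, and no QSI has to be transmitted.

## VIII. CONCLUSION

Under (A1)–(A3), the guarantees of [1] hold with a loss exponentially small in the backlog $Q$ and with $O(Q^{-2})$ one-bit reports per slot. Under (A4) and (A5) as well, both orders are optimal. For hard buffer bounds and sources that hear only their own reports, the critical report rate is $4\sigma_m^2/Q^2$.

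The results concern long-run averages over stationary channels. Because (8) has a diminishing step size, no claim is made about convergence time or about tracking nonstationary channels. The exact constant for the entropy rate and the effect of feedback delay remain open.

## APPENDIX A
## PROPERTIES OF THE DUAL PROBLEM

The following standard results are used throughout the appendices.

- *Strong law.* Sample averages of bounded martingale differences tend to zero w.p.1.
- *Hoeffding–Azuma.* If each martingale difference $\zeta$ lies conditionally in an interval of length $2B$, its conditional moment generating function at $t$ is at most $e^{t^2B^2/2}$. The first $k$ partial sums then exceed $t>0$ in modulus with probability at most $2e^{-t^2/(2kB^2)}$.
- *Berry–Esseen.* For independent centered variables bounded by $b$, with total variance $v$, the distribution function of the normalized sum is within $b/\sqrt v$ of the standard normal one.
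- *Robbins–Siegmund* [14]. If $X_n,Y_n\ge0$ are adapted and $\mathbb E[X_{n+1}\mid\mathcal F_n]\le X_n-Y_n+c_n$, with summable constants $c_n\ge0$, then w.p.1 $X_n$ converges and $\sum Y_n<\infty$.
- *Anderson* [15]. Among the translates of a symmetric convex set, the centered one has the largest probability under a centered Gaussian law.

**Lemma 1:** Assume (A1)–(A3) and $0\le\delta\le\delta_0$. Then $D_\delta$ has a minimizer, and $\min D_0=\mathbf P^*$. Every minimizer $\boldsymbol\lambda^\circ$ has $\boldsymbol\rho^\circ>\mathbf0$. Its allocation $(\mathbf r^\circ,\mathbf p^\circ)$ and the rates $a_m^\circ:=\mathbb Er_m^\circ-\delta$ satisfy

$$a_m^\circ\ge\check a_m,\qquad\mathbb Ep_m^\circ\le\check p_m,\qquad\sum_mU_m(a_m^\circ)\ge\mathbf P^*-C_0\delta. \tag{17}$$

Under (8), w.p.1 $\boldsymbol\lambda[n]$ converges to a minimizer. The conditional means and variances of $r_m[n]$ and $p_m[n]$ given $\mathcal F_n$ converge to those of $r_m^\circ$ and $p_m^\circ$, and the sample averages converge to the means.

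*Proof:* Inserting $\alpha=\check a_m$ and the allocation of (A2) into (5) gives

$$D_\delta(\boldsymbol\lambda)\ge\sum_mU_m(\check a_m)+\delta_0\sum_m\rho_m+c\sum_m\pi_m. \tag{18}$$

So minimizers exist. Suppose that $\rho_m^\circ=0$, and raise it to a small $t>0$. The $m$th maximum in (5) is still attained at $A$, so it falls by at least $tA$. By (A1), $\Phi$ rises by at most $t(A-\gamma)$. This contradicts minimality, so $\boldsymbol\rho^\circ>\mathbf0$.

By strict concavity and (A3), the maximizing pair $(\mathbf r,\mathbf p)$ in (4) at $\boldsymbol\lambda^\circ$ is unique for almost every $\mathbf h$. The feasible pairs form a compact set, so maximizers converge to this pair as $\boldsymbol\lambda\to\boldsymbol\lambda^\circ$. Hence $\Phi$ is differentiable at $\boldsymbol\lambda^\circ$, with gradient $(\mathbb E\mathbf r^\circ,-\mathbb E\mathbf p^\circ)$.

The optimality conditions now say that $a_m^\circ$ attains the $m$th maximum in (5), that $\mathbb Ep_m^\circ\le\check p_m$, and that $\pi_m^\circ(\check p_m-\mathbb Ep_m^\circ)=0$. Thus $D_\delta(\boldsymbol\lambda^\circ)=\sum_mU_m(a_m^\circ)$. For $\delta=0$, weak duality shows that this value is $\mathbf P^*$. In general,

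$$D_\delta(\boldsymbol\lambda^\circ)=D_0(\boldsymbol\lambda^\circ)-\delta\sum_m\rho_m^\circ\ge\mathbf P^*-\delta\sum_m\rho_m^\circ,$$

and (18) gives $\sum_m\rho_m^\circ\le C_0$. This proves (17).

The iteration (8) uses bounded unbiased subgradients of $D_\delta$. For every minimizer $\boldsymbol\lambda'$, therefore,

$$\mathbb E\big[\|\boldsymbol\lambda[n+1]-\boldsymbol\lambda'\|^2\mid\mathcal F_n\big]\le\|\boldsymbol\lambda[n]-\boldsymbol\lambda'\|^2-2\mu_n\big(D_\delta(\boldsymbol\lambda[n])-\min D_\delta\big)+C\mu_n^2.$$

Apply Robbins–Siegmund to a countable dense set of minimizers. W.p.1, the distance from $\boldsymbol\lambda[n]$ to each minimizer converges. Since $\sum\mu_n=\infty$, some cluster point is a minimizer, so the whole sequence converges to it. Bounded convergence and the strong law give the remaining claims. ∎

**Lemma 2:** For any allocation and any $\mathbf0\le\mathbf d\le\mathbf r$, put $g:=\phi(\mathbf h,\boldsymbol\lambda^*)-\boldsymbol\rho^{*T}\mathbf d+\boldsymbol\pi^{*T}\mathbf p$. Then $g\ge0$, and for $0<u\le\rho_m^*$,

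$$u\,|d_m-r_m^*(\mathbf h)|\le g+\psi_m(\mathbf h,u). \tag{19}$$

*Proof:* Write $\phi^*:=\phi(\mathbf h,\boldsymbol\lambda^*)$. Definition (4) gives $g\ge0$ and

$$\phi(\mathbf h,\boldsymbol\lambda^*\pm u\mathbf e_m)\ge\phi^*-g\pm ud_m,\qquad\phi(\mathbf h,\boldsymbol\lambda^*\mp u\mathbf e_m)\ge\phi^*\mp ur_m^*.$$

Add the two inequalities. ∎

*Verification of (A3) and (A5) for Shannon rates:* Let $C_m^k=\log(1+h_m^kp)$, with gains as described in Section III. Where it is positive, $f$ is strictly increasing in $h_m^k$. This gives (A3).

For (A5), it suffices that $\partial\Phi/\partial\rho_m=\mathbb Er_m$ be Lipschitz in $\rho_m$ near $\rho_m^*$. The winner's rate $[\log(\rho h/\pi)]_0^{\log(1+h\check p^k)}$ is Lipschitz in $\rho$ there. For $0\le u\le\rho$, Bernoulli's inequality gives

$$(1+hp)^{1+u/\rho}\le1+p\big[h+(u/\rho)h(1+h\check p^k)\big].$$

So raising $\rho_m$ by $u$ raises $f$ no more than raising $h_m^k$ by $Cu$ does. Given the other users' gains, whether $m$ wins channel $k$ therefore changes only if $h_m^k$ lies in an interval of length $Cu$. This has probability $O(u)$, which proves the Lipschitz property.

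## APPENDIX B
## FEASIBILITY, OPTIMALITY, AND SIGNALING OF THE SCHEMES

Fix a user. Put $e[n]:=q[n]-\hat q[n]$, and define the martingale differences

$$\zeta[n]:=a[n]-r[n]-x[n]+\mathbb E[r[n]\mid\mathcal F_n].$$

Each lies conditionally in an interval of length $2B$. Let $\boldsymbol\lambda^\circ$ be the limit in Lemma 1.

**Lemma 3:** Suppose that, for each user, $q[n]$ is bounded and $\operatorname{av}\mathbb 1_{\{|e|>\bar\Delta\}}\le\eta\delta/(2B)$ w.p.1. Then $\operatorname{av}z\le\delta$ w.p.1, and parts i) and ii) of Proposition 1 hold.

*Proof:* Let $V[n]:=e^{-\gamma q[n]/B^2}$. If $x[n]=A$, then $a[n]-r[n]$ has conditional mean at least $\gamma$. Hoeffding's bound gives $\mathbb E[V[n+1]\mid\mathcal F_n]\le(1-\eta)V[n]$.

If $x[n]=0$ and $|e[n]|\le\bar\Delta$, then $q[n+1]>\Lambda-B$, so $V[n+1]\le\eta\delta/(2B)$. In all cases,

$$\mathbb E[V[n+1]\mid\mathcal F_n]\le(1-\eta)V[n]+\frac{\eta\delta}{2B}+\mathbb 1_{\{|e[n]|>\bar\Delta\}}.$$

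The strong law yields $\operatorname{av}V\le\delta/B$. Rate is unused only if $q[n+1]=0$, so $z[n]\le BV[n+1]$ and $\operatorname{av}z\le\delta$.

By (2), $\bar a[N]=\bar r[N]-\bar z[N]+q[N]/N$. Hence $\liminf_N(\bar r[N]-\bar a[N])\ge0$, and all limit points of $\bar a[N]$ lie in $[a^\circ,\mathbb Er^\circ]$. The claims follow from Lemma 1. ∎

### Proof of Proposition 1

*Parts i)–iii).* We have $\tilde e[n+1]=e[n]+\xi[n]$, where

$$\begin{gathered}\xi[n]:=(q[n+1]-q[n])-(x[n]-\hat r[n])=\zeta[n]+b[n],\\ b[n]:=z[n]+\hat r[n]-\mathbb E[r[n]\mid\mathcal F_n].\end{gathered}$$

Also $|\xi[n]|\le2B\le\Delta/2$. If $|e[n]|\le\bar\Delta$, then $|\tilde e[n+1]|\le2\Delta$, so a report leaves an error of at most $\Delta$. By induction,

$$|e[n]|\le\tau_{j(n)}\le\bar\Delta\quad\text{for all }n,\qquad|e[n]|\le\Delta\quad\text{if }s[n]\ne0. \tag{20}$$

The queue can grow only when $x[n]=A$. In that case $q[n]\le\theta+\bar\Delta$, which proves iii). Lemma 3 then gives i) and ii).

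*Report rate.* By the strong law, $\hat r[n]-\bar a[n]\to0$. Thus all limit points of $\hat r[n]$ lie in $[\mathbb Er^\circ-\delta,\mathbb Er^\circ]$. Together with $\operatorname{av}z\le\delta$, this gives

$$\operatorname{av}|b|\le2\delta\quad\text{w.p.1},\qquad\langle|b|\rangle\le2\delta. \tag{21}$$

A report reduces the squared error by at least $\Delta^2$. Since $2|e[n]|\le3\Delta$ and $|\xi[n]+\zeta[n]|\le4B\le\Delta$,

$$\begin{aligned}e[n+1]^2+\Delta^2|s[n+1]|&\le(e[n]+\xi[n])^2\\ &\le e[n]^2+2e[n]\zeta[n]+\zeta[n]^2+4\Delta|b[n]|.\end{aligned}$$

Given $\mathcal F_n$, the variables $a[n]$ and $r[n]$ are independent, and $x[n]\in\{0,A\}$. Hence $\mathbb E[\zeta[n]^2\mid\mathcal F_n]=\kappa x[n]+\operatorname{Var}(r[n]\mid\mathcal F_n)$. Averaging over $n$, w.p.1,

$$\Delta^2\operatorname{av}|s|\le\kappa\,\mathbb Er^\circ+\operatorname{Var}r^\circ+8\Delta\delta. \tag{22}$$

Now apply Lemma 2 to $(\mathbf d,\mathbf p)=(\mathbf r^\circ,\mathbf p^\circ)$. By (17) and $D_0(\boldsymbol\lambda^*)=\mathbf P^*$,

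$$\mathbb Eg\le\Phi(\boldsymbol\lambda^*)+\boldsymbol\pi^{*T}\check{\mathbf p}-\boldsymbol\rho^{*T}\mathbf a^\circ\le\mathbf P^*-\sum_mU_m(a_m^\circ)\le C_0\delta.$$

Differentiability of $\Phi$ at $\boldsymbol\lambda^*$ gives $\mathbb E\psi_m(\mathbf h,u)=o(u)$. Taking $u=\sqrt\delta$ in (19) shows that $\mathbb E|r^\circ-r^*|\to0$ as $\delta\to0$, uniformly in $\boldsymbol\lambda^\circ$. Since $\delta\le\Delta^{-4}$, the right side of (22) is $\sigma^2+o(1)$. Fatou's lemma gives the bound on $R_m$.

*Entropy rate.* Let slot $n$ have level $j\ge1$, and put $n':=n-2^{-j}T_0$. Slot $n'$ has level at most $j-1$. Let $l$ be the last slot in $[n',n)$ with a report, or $l=n'$ if there is none. By (20), $|e[l]|\le\tau_{j-1}$. A report in slot $n$ therefore requires

$$\Big|\sum_{i=l}^{n-1}\xi[i]\Big|>\Delta_j:=\tau_j-\tau_{j-1}\ge\frac{\iota\Delta}{6}\,2^{-j/4}.$$

So either a partial sum of $\zeta[n'],\dots,\zeta[n-1]$ exceeds $\Delta_j/4$ in modulus, or $\sum_{i=n'}^{n-1}|b[i]|>\Delta_j/2$. By Hoeffding–Azuma and $T_0\le\Delta^2$, the first event has probability at most

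$$P^{(j)}:=2\exp\Big(-\frac{\iota^22^{j/2}}{1152B^2}\Big).$$

Let $P'[n]$ be the probability of the second event, with $P'[n]:=0$ at level zero. For a fixed $j$, the intervals $[n',n)$ are disjoint. Markov's inequality and (21) give

$$\operatorname{av}P'\le\sum_{j=1}^{\log_2T_0}\frac{4\delta}{\Delta_j}\le\frac{C\delta T_0^{1/4}}{\iota\Delta}\le\frac{C\delta}{\iota},$$

with an absolute constant $C$.

A variable in $\{-1,0,1\}$ that is nonzero with probability $P$ has entropy at most $2\sqrt{P(1-P)}+P\le3\sqrt P$. Level zero has density $1/T_0$, and level $j\ge1$ has density $2^{j-1}/T_0$. Subadditivity of entropy and concavity of the square root yield

$$R^H\le\frac{3M}{T_0}\Big(1+\sum_{j\ge1}2^{j-1}\sqrt{P^{(j)}}\Big)+3M\sqrt{C\delta/\iota}.$$

The series converges, $T_0>\Delta^2/2$, and $\sqrt\delta\le\Delta^{-2}$. This completes the proof of (13). ∎

### Proof of Proposition 2

Since $\hat r[n]\le A\le\theta$, rule (9) keeps $\hat q[n]$ nonnegative. Within a window starting at $n_0$, therefore, $\hat q$ obeys (2) with $x-\hat r$ in place of $a-r$, and $\hat q[n_0]=q[n_0]$.

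The solution of (2) is the maximum of $q[n_0]+\sum_{i=n_0}^{n-1}(a[i]-r[i])$ and of the sums $\sum_{i=l}^{n-1}(a[i]-r[i])$ over $n_0<l\le n$. Comparing the two solutions gives

$$|e[n]|\le\max_{n_0\le l\le n}\Big|\sum_{i=l}^{n-1}\big(\zeta[i]+\hat r[i]-\mathbb E[r[i]\mid\mathcal F_i]\big)\Big|. \tag{23}$$

In particular, $|e[n]|\le2BL$, and hence $q[n]\le\theta+2BL+B$.

By Lemma 1, $\hat r[i]-\mathbb E[r[i]\mid\mathcal F_i]\to0$. In all late windows, these terms contribute at most $\bar\Delta/2$ to (23). By (14), the conditional probability that a partial sum of $\zeta$ in a window exceeds $\bar\Delta/4$ in modulus is at most $F:=\eta\delta/(2BL)$. Call slot $n$ *bad* if $|e[n]|>\bar\Delta$. The strong law over windows shows that bad slots have upper frequency at most $F$. Lemma 3 now gives i) and ii).

Put $q_0:=\theta+\bar\Delta+B$. The quantity $[q[n]-q_0]_0^\infty$ can increase only in bad slots, and then by at most $B$. In a slot that is not bad and has $q[n]\ge q_0+B$, the source is off and this quantity falls by $r[n]$. Hence

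$$\operatorname{av}\big(r\,\mathbb 1_{\{q\ge q_0+B\}}\big)\le2BF.$$

The conditional mean of $r[n]$ tends to $\mathbb Er^\circ\ge\delta$. By the strong law, $\operatorname{av}\mathbb 1_{\{q\ge q_0+B\}}\le2BF/\delta$. Therefore

$$\operatorname{av}q\le q_0+B+2BL\cdot\frac{2BF}{\delta}\le2\bar\Delta+\Lambda+4B.\qquad∎$$

## APPENDIX C
## PROOFS OF THE LOWER BOUNDS

Let $g[n]$ be the quantity in Lemma 2 for the departures and powers of slot $n$. Write $r_m^*[n]:=r_m^*(\mathbf h[n])$.

**Lemma 4:** A scheme that attains $(\epsilon,Q)$ has $\langle g\rangle\le\epsilon$. If (A5) holds and $\epsilon\le\beta u_0^2$, then

$$\langle|d_m-r_m^*|\rangle\le2\sqrt{\beta\epsilon}. \tag{24}$$

*Proof:* Average $q_m[N]\le q_m[n]+B(N-n)$ over the last $\lceil\sqrt N\rceil$ slots before $N$. This gives $\mathbb Eq_m[N]=O(\sqrt N)$, so $\mathbb E\bar d_m[N]=\mathbb E\bar a_m[N]-o(1)$. By (7), (5), and continuity of the utilities,

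$$\begin{aligned}\mathbb E\bar g[N]&\le\Phi(\boldsymbol\lambda^*)+\boldsymbol\pi^{*T}\check{\mathbf p}-\boldsymbol\rho^{*T}\mathbb E\bar{\mathbf a}[N]+o(1)\\ &\le D_0(\boldsymbol\lambda^*)-\sum_mU_m(\mathbb E\bar a_m[N])+o(1).\end{aligned}$$

Thus $\langle g\rangle\le\epsilon$. For (24), take $u=\sqrt{\epsilon/\beta}$ in (19). ∎

### Proof of Proposition 3

By (A2), some $a_m^*$ is positive; call that user 1. A positive optimal power gives a positive value of $f$, by strict concavity. So $\Phi^*:=\Phi(\boldsymbol\lambda^*)>0$.

Let $\mathcal G_n$ be generated by $\mathcal F_n$ and the entire channel sequence. Sums below run over a block $n\le l<n+T$. Define

$$G_n:=\sum g[l],\qquad Y_n:=q_1[n]+\sum(a_1[l]-r_1^*[l]).$$

Then $\langle G\rangle\le\epsilon T$, and

$$Y_n-q_1[n+T]=\sum(d_1[l]-r_1^*[l]). \tag{25}$$

*Part i).* Given $\mathcal G_n$, the block has no arrivals with probability at least $p_0^{MT}$. On that event, $G_n\ge\sum\phi(\mathbf h[l],\boldsymbol\lambda^*)-\boldsymbol\rho^{*T}\mathbf q[n]$, and this bound is $\mathcal G_n$-measurable. Since $G_n\ge0$ always,

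$$\epsilon T\ge p_0^{MT}\big(T\Phi^*-Q\max_m\rho_m^*\big).$$

Taking $T=1+\lfloor2Q\max_m\rho_m^*/\Phi^*\rfloor$ gives $\epsilon\ge p_0^{MT}\Phi^*/2$.

*Part ii).* We may assume that $\epsilon\le\beta u_0^2$. Put $R:=\min\{\sum_mR_m,R^H\}$. We compare the reports $\mathbf s[n+1],\dots,\mathbf s[n+T-1]$ with a reference sequence determined by the earlier reports. Let $P_n$ be the probability that the two differ.

If $R=\sum_mR_m$, the reference is silence, and a union bound gives $\operatorname{av}P\le RT$. Otherwise, the reference is the most likely continuation of $\mathbf s[0],\dots,\mathbf s[n]$. A discrete variable differs from its mode with probability at most its entropy in bits, so the chain rule again gives $\operatorname{av}P\le RT$.

Let $x'[l]$ be the rates that source 1 would choose under the reference sequence. They are $\mathcal G_n$-measurable. Let $a'[l]$ be the arrivals that these rates produce from the same uniform variables, and let $Y_n'$ be the corresponding version of $Y_n$. Except with probability $P_n$, we have $x'=x_1$ on the block and $Y_n'=Y_n$.

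Given $\mathcal G_n$, the $a'[l]$ are independent, with total variance $v$ satisfying $\kappa_1\sum x'[l]\le v\le TB^2/4$. Put $t:=1/(B\sqrt T)$. If $a,a''\in[0,B]$ are i.i.d., then

$$|\mathbb Ee^{\mathrm ita}|^2=\mathbb E\cos t(a-a'')\le1-\tfrac23t^2\operatorname{Var}a,$$

because $\cos y\le1-y^2/3$ for $|y|\le1$. Since $t^2v\le1/4$, it follows that

$$\mathbb E[1-\cos tY_n'\mid\mathcal G_n]\ge1-e^{-t^2v/3}\ge t^2v/4.$$

Now use $0\le1-\cos y\le\min\{2,|y|\}$ and $\kappa_1\le B$ to obtain

$$t\,\mathbb E|Y_n|\ge\frac{\kappa_1}{4B^2T}\,\mathbb E\sum x_1[l]-3P_n.$$

Average over $n$. By (24), $\liminf_N\mathbb E\bar x_1[N]\ge a_1^*-2\sqrt{\beta\epsilon}$. By (24) and (25), $\langle|Y|\rangle\le Q+2T\sqrt{\beta\epsilon}$. Therefore

$$\frac{\kappa_1(a_1^*-2\sqrt{\beta\epsilon})}{4B^2}\le3RT+\frac Q{B\sqrt T}+\frac{2\sqrt{\beta\epsilon T}}B.$$

Choose $T=\lceil C(1+Q)^2\rceil$ so that the middle term on the right is at most $\kappa_1a_1^*/(8B^2)$. Then $\max\{RT,\epsilon T\}\ge c$, as required.

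*Part iii).* Take $T=\lceil L/2\rceil$ and $u=u_0/\sqrt T$. We may assume that $\epsilon T\le1$. Consider only starting slots with $n\bmod L\le L-T$. They have density at least $1/2$, and no report arrives after the first slot of their blocks. Given $\mathcal G_n$, the rates $x_1[l]$ are thus fixed and the arrivals are independent.

Let $\Psi_n:=\sum\psi_1(\mathbf h[l],u)$, so that $\mathbb E\Psi_n\le\beta u_0^2$. By (19) and (25),

$$u\,|Y_n-q_1[n+T]|\le G_n+\Psi_n. \tag{26}$$

Put $\hat Y_n:=\mathbb E[Y_n\mid\mathcal G_n]$, and define the $\mathcal G_n$-measurable variable

$$X_n:=|\hat Y_n|+q_1[n]+\Big|\sum(r_1^*[l]-a_1^*)\Big|+\Psi_n/u.$$

By (26), the long-run average of $\mathbb EX_n$ over these starting slots is at most $C(Q+\sqrt T)$. Markov's inequality gives a number $\Gamma=C'(Q+\sqrt T)\ge\sqrt T$ such that $X_n\le\Gamma$ has long-run average probability at least $1/2$.

Suppose first that $\Gamma\le c_1T$, for a small constant $c_1\le a_1^*/2$. On $\{X_n\le\Gamma\}$,

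$$\sum x_1[l]=\hat Y_n-q_1[n]+\sum r_1^*[l]\ge a_1^*T/2.$$

The conditional variance $v$ of $Y_n$ is then at least $\kappa_1a_1^*T/2$. Let $k:=\lceil64\Gamma^2/(\kappa_1a_1^*T)\rceil$. Since $k\le C\Gamma^2/T\le Cc_1^2T$, a small enough $c_1$ ensures that $v/(2k)\ge400B^2$.

Each arrival has variance at most $B^2$, so the arrivals can be split into $k$ groups, each of variance at least $v/(2k)$. By Berry–Esseen, each group falls at least half a standard deviation below its mean with probability at least $1/4$. Hence, with conditional probability at least $4^{-k}$,

$$Y_n\le\hat Y_n-\sqrt{kv/8}\le\hat Y_n-2\Gamma.$$

On this event, (26) and $q_1[n+T]\ge0$ give $G_n\ge u(2\Gamma-X_n)\ge u\Gamma\ge u_0$. Averaging yields $2\epsilon T\ge u_04^{-k}/2$. Since $k\le C(1+Q^2/T)$, this proves iii).

If instead $\Gamma>c_1T$, then either $Q\ge cT$, or both $Q$ and $T$ are bounded by a constant. In both cases $Q\le C(1+Q^2/T)$, and iii) follows from i). ∎

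### Proof of Proposition 4

The converse rests on the fact that a rate plan fixed in advance cannot keep a queue inside an interval much longer than a driftless walk would stay there.

**Lemma 5:** Fix a user with $\sigma>0$, and assume (A4). Let $x_l\in[0,A]$ be deterministic. Let $a_l$ be independent arrivals with means $x_l$, and let $r_l$ be independent copies of $r^*(\mathbf h)$, independent of the arrivals. Let $\vartheta$ be the first time at which $y+\sum_{l<k}(a_l-r_l)$ leaves a closed interval of length $w$ containing $y$. Uniformly in the plan $(x_l)$, in $y$, and in the interval,

$$\mathbb E\vartheta\le(1+o(1))\frac{w^2}{4\sigma^2}\qquad\text{as }w\to\infty.$$

*Proof:* Consider the increment over a stretch of $k$ slots, and let $\chi:=\sum(x_l-a^*)$ be its mean. By (A4) and (6), its variance $v$ satisfies

$$k\sigma^2+\kappa\chi\le v\le kB^2. \tag{27}$$

If the walk stays in the interval, this increment is at most $w$ in modulus.

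First take $k=\lceil Cw^2\rceil$. If $|\chi|\ge a^*k/2$, Chebyshev's inequality applies. Otherwise $v\ge k\sigma^2/2$, and Berry–Esseen applies. For large $C$ and $w$, in either case the increment is at most $w$ in modulus with probability at most $1/2$. Hence $\Pr(\vartheta>ik)\le2^{-i}$, so $\vartheta/w^2$ has a uniform exponential tail.

Let $W$ be a standard Brownian motion. The mean exit time of $\sigma W$ from $[-1/2,1/2]$ is $1/(4\sigma^2)$. By Fatou's lemma, it suffices to prove for each $t>0$ that

$$\limsup_{w\to\infty}\ \sup\Pr(\vartheta>tw^2)\le\Pr\Big(\max_{t'\le t}|\sigma W(t')|\le\tfrac12\Big). \tag{28}$$

Take a sequence of instances that attains the left side. Fix an integer $J$, and consider the first $J$ stretches of length $k=\lfloor tw^2/J\rfloor$. If some stretch has $|\chi|>w^{3/2}$ infinitely often, Chebyshev's inequality shows that the left side is zero.

Otherwise, by (27), we can pass to a subsequence along which each $v/w^2$ converges to a limit of at least $\sigma^2t/J$. By the central limit theorem, the centered partial sums at the ends of the stretches, divided by $w$, converge in law. The limit is the vector $(\sigma W(it/J))_{i\le J}$ plus an independent centered Gaussian vector.

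The event $\vartheta>tw^2$ confines these normalized sums to a deterministic cube of side one. Convergence is uniform over such cubes, because the limit has a density. Conditioning on the extra Gaussian vector and applying Anderson's inequality bounds the left side of (28) by

$$\Pr\Big(\max_{i\le J}|\sigma W(it/J)|\le\tfrac12\Big).$$

Letting $J\to\infty$ along powers of two proves (28). ∎

*Part i).* In Proposition 1, choose

$$\Delta=\frac{(1-\iota)Q}{2(1+\iota)},\qquad\delta=\exp\Big(-\frac{\iota\gamma Q}{2B^2}\Big).$$

For large $Q$, the hypotheses hold and $\Lambda+B\le\iota Q$. Thus $q_m[n]\le Q$, the loss is at most $C_0\delta$, and $R^H=O(Q^{-2})$. Moreover,

$$Q^2R_m\le4(\sigma_m^2+o(1))\Big(\frac{1+\iota}{1-\iota}\Big)^2.$$

A sufficiently small fixed $\iota$ proves the claim.

*Part ii).* Drop the index $m$, and assume without loss of generality that $\epsilon\le\beta u_0^2$. Fix $\iota>0$ such that $\nu<4\sigma^2/(1+2\iota)^2$. We divide time into cycles that start at stopping times $0=t_0<t_1<\cdots$.

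At time $t_i$, consider the rates that the source would use if it heard no further report. They are $\mathcal F_{t_i}$-measurable. Let $a'[l]$ be the arrivals they produce from the actual uniform variables, and put

$$Y_i(k):=q[t_i]+\sum_{l=t_i}^{t_i+k-1}(a'[l]-r^*[l]).$$

Let $\vartheta_i$ be the exit time of $Y_i$ from $[-\iota Q,(1+\iota)Q]$. Define $t_{i+1}$ as the smaller of $t_i+\vartheta_i$ and the time of this user's first report after $t_i$. Lemma 5 applies conditionally on $\mathcal F_{t_i}$ and gives

$$\mathbb E[t_{i+1}-t_i\mid\mathcal F_{t_i}]\le\ell:=(1+o(1))\frac{(1+2\iota)^2Q^2}{4\sigma^2}.$$

The cycles that start before slot $N$ cover $N$ slots. Their expected number is therefore at least $N/\ell$.

Within a cycle, $a'=a$. So, as in (25), $Y_i(k)-q[t_i+k]$ is the sum of $d-r^*$ over the first $k$ slots of the cycle. The queue stays in $[0,Q]$. A cycle that ends by an exit must therefore have $\sum|d-r^*|>\iota Q$. Every other cycle ends with a report. Counting both kinds and using (24) gives

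$$\frac1\ell\le R_m+\frac{2\sqrt{\beta\epsilon}}{\iota Q}.$$

Multiplying by $Q^2$, we obtain

$$\frac{2Q\sqrt{\beta\epsilon}}{\iota}\ge\frac{4\sigma^2}{(1+2\iota)^2}-\nu-o(1).$$

For large $Q$, the right side exceeds a positive constant. Hence $\epsilon\ge c/Q^2$. ∎
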